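# Tight Communication Lower Bounds and Optimal Algorithms for Nyström Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

A Nyström approximation is built from the products $B=A\Omega$ and $C=\Omega^TB$, where $A$ is $n\times n$ and $\Omega$ is a dense random $n\times r$ matrix. The best known communication lower bound for this computation on $P$ processors is zero for $P\le r$ and less than $r$ words for $P\le n$. We show that the true cost for $2\le P\le n$ has order $\min(r^2,nr/P)$. More precisely, under the same hypotheses as the earlier bound, we prove a lower bound in five ranges of $P$ and give an algorithm that attains it exactly when the dimensions divide evenly. We then allow arbitrary arithmetic and coded messages. For $n\ge2r$ and balanced inputs, we determine the minimum total communication for every $P$, and we show that our algorithm remains exactly optimal for $P\le\max(r,n/r)$. Finally, for $80\le P\le n$ and $n\ge 80r$, we show that exploiting the symmetry of $A$ saves at most a constant factor.

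## 1 Introduction

The Nyström method replaces a symmetric matrix $A\in\mathbb R^{n\times n}$ by the low-rank matrix $BC^\dagger B^T$, where
$$B=A\Omega,\qquad C=\Omega^TB,$$
and $\Omega\in\mathbb R^{n\times r}$ is random. On a distributed-memory machine, processors can generate $\Omega$ from a shared seed. Only data that depends on $A$ has to cross the network.

Al Daas, Ballard, Grigori, Hussain, Kumar, Rahman, and Rouse [1] studied communication in this setting. Their lower bound for $B$ alone is tight [1, Theorem 2], but their bound for the pair $(B,C)$ leaves a gap [1, Theorem 3]. For $P\le n$ it equals $\max(0,r-r^2/P)$, whereas their *No-Redist* and *Redist* algorithms cost about $r^2$ and $nr/P$ words. In particular, the bound vanishes for $P\le r$, which covers all of their Nyström experiments.

We close this gap. The first product is free of communication when a processor holds whole rows of $B$, and the second is free when it holds whole columns. Counting the entries of $B$ that a processor accesses cannot detect this conflict. We count them one column at a time, which does.

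As an example, take $n=50{,}000$, $r=5{,}000$, and $P=128$, one of the configurations in [1]. The lower bound rises from zero to about $1.94\times10^6$ words per processor, which is the cost of Redist.

The main contributions are to

1. prove a lower bound for classical algorithms, under the hypotheses of [1, Theorem 3], that is tight including its lower-order terms (Theorem 2, §4.1);
2. give a matching algorithm (Theorem 3, §4.2–4.3), which improves the costs obtained in [1] by a factor approaching $2$ when $n\ll P\le n^2/r$, and $3/2$ when $P\gg n^2/r$ and $r\ll n$;
3. determine the minimum total communication of unrestricted algorithms over all balanced input distributions (Theorem 4, §5.1);
4. prove a lower bound of order $\min(r^2,nr/P)$ for unrestricted algorithms that need only handle symmetric, or even positive definite, inputs (Theorem 5, §5.2).

## 2 Related Work

Hong and Kung [2] initiated the study of communication lower bounds for matrix multiplication. Irony et al. [3] derived parallel bounds from projections of the iteration space, and Al Daas et al. [4] found the tight memory-independent constants. Related methods apply to multiple tensor-times-matrix products [5] and to symmetric matrix computations [6]. In these works all operands must be communicated.

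The closest work is [1]. We take from it the model, the strategy of combining a geometric inequality with an optimization problem, and the algorithmic template with two processor grids. For $P\le n$ our grids are also theirs, and our contribution is the proof that they are optimal once the processors are suitably aligned. For $P>n$ we use a different second grid.

Two of our tools are standard. Counting words by the number of processors that share an entry is the connectivity metric of Çatalyürek and Aykanat [7]. Scheduling a redistribution by edge coloring appears, for example, in [8].

Abelson [9] introduced rank bounds for protocols with real-valued messages; see Blanc et al. [10] for recent developments. Our Lemma 4 is a version of his argument for linear maps. Bilardi and De Stefani [11] use the related notion of Grigoriev flow to handle recomputation, and Ju et al. [12] bound communication through ranks of submatrices of Kronecker products. The new part of §5 is the estimate of the relevant ranks for the pair $(B,C)$, summed over processors, under arbitrary data distributions.

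## 3 Model and Preliminaries

Throughout, $1\le r<n$ and $m=n/P$. We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$.

### 3.1 Parallel Computation Model

There are $P$ fully connected processors with private memories, and all of them know $\Omega$. A processor may send one message and receive one message simultaneously. The *bandwidth cost* is the number of words communicated along the critical path. The *volume* $V$ is the total number of words sent. Some processor sends at least $V/P$ words, so the bandwidth cost is at least $V/P$. All our lower bounds are bounds on $V$. We do not optimize latency.

**Classical algorithms.** This is the class considered in [1]. Each of the $n^2r$ products $A(i,j)\Omega(j,k)$ and each of the $nr^2$ products $\Omega(i,l)B(i,k)$ is performed once. Every transmitted word is an entry of $A$, or a partial or complete sum for one entry of $B$ or $C$. There is one copy of $A$ at the start, with its $n^2$ entries treated as distinct, and one copy of $B$ and $C$ at the end. The data distributions are arbitrary.

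**Unrestricted algorithms.** Fix $\Omega$, and let the input space consist of either all matrices or all symmetric matrices. We require only that the following hold on some nonempty open set of inputs.

- The sequence of senders and receivers is fixed, as is the owner of each output entry.
- Each word is a real number determined by the sender's initial data and the words it has already received. It depends continuously on $A$.
- Each output entry is determined exactly by its owner's initial data and received words.

The algorithm may depend on $\Omega$ in any way. This class includes fast matrix multiplication, reassociation of $\Omega^TA\Omega$, recomputation, and coded messages. Continuity rules out packing many real numbers into one word.

We call $\Omega$ *generic* if all of its square submatrices are nonsingular. Every $a\times b$ submatrix then has rank $\min(a,b)$. A matrix with independent Gaussian or continuous uniform entries is generic with probability one.

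### 3.2 Fundamental Existing Results

An All-Gather or Reduce-Scatter of $w$ evenly divided words among $q$ processors has bandwidth cost $(1-1/q)w$ [13]. Either can be performed with volume $(q-1)w$, whether or not the division is even. We also use two classical theorems.

**Lemma 1** (Kőnig [14]). *The edges of an $e$-regular bipartite multigraph can be partitioned into $e$ perfect matchings.*

**Lemma 2** (Brouwer [15]). *If a nonempty open subset of $\mathbb R^d$ has a continuous injection into $\mathbb R^N$, then $N\ge d$.*

### 3.3 Fundamental New Results

For $F\subseteq[n]\times[n]\times[r]$, let $\phi_{ij}(F)$ and $\phi_{ik}(F)$ be its projections onto the indicated coordinates. These are the entries of $A$ and $B$ accessed by the products in $F$. For $f>0$ define
$$\psi(f)=\min_{0<z\le r}\left(\frac fz+z\right)=\begin{cases}f/r+r&\text{if }f\ge r^2,\\ 2\sqrt f&\text{if }f\le r^2.\end{cases}$$

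In the next inequality, $S$ will be the set of entries of $B$ that a processor uses in the second product.

**Theorem 1.** *Let $F\subseteq[n]\times[n]\times[r]$, and let $S\subseteq[n]\times[r]$ have $w_k$ elements in column $k$. Put $\mu=|F|/(nr)$. Then*
$$|\phi_{ij}(F)|+|\phi_{ik}(F)\cup S|\ \ge\ \mu(n+r)+\sum_{k=1}^r(w_k-\mu)_+.\tag{1}$$
*If $F$ is nonempty, then also*
$$|\phi_{ij}(F)|+|\phi_{ik}(F)\cup S|\ \ge\ \psi(|F|)+\sum_{k=1}^r(w_k-1)_+.\tag{2}$$

*Proof.* Let $a=|\phi_{ij}(F)|$, and let $u_k$ be the number of elements of $\phi_{ik}(F)$ in column $k$. For any $x\ge0$ we have $\max(u_k,w_k)\ge\min(u_k,x)+(w_k-x)_+$, as one checks separately for $w_k\le x$ and $w_k>x$. Hence
$$|\phi_{ik}(F)\cup S|\ge\sum_k\min(u_k,x)+\sum_k(w_k-x)_+.\tag{3}$$

For (1), take $x=a/n$. Since $|F|\le ar$, we have $x\ge\mu$. The slice of $F$ with third coordinate $k$ has at most $\min(nu_k,a)$ points, so $\sum_k\min(u_k,x)\ge|F|/n=\mu r$. Also $a=nx\ge\mu n+r(x-\mu)$. The left side of (1) is therefore at least
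$$\mu(n+r)+\sum_k\big[(x-\mu)+(w_k-x)_+\big],$$
and each summand is at least $(w_k-\mu)_+$.

For (2), take $x=1$. The first sum in (3) is then the number $z\le r$ of nonempty slices. Since $|F|\le az$, we have $a+z\ge\psi(|F|)$. ∎

## 4 Lower Bound and Algorithm for the Classical Nyström Computation

### 4.1 Communication Lower Bound

We start with an optimization problem for a single column. Suppose a processor performs $g$ products of the second multiplication using $w$ entries from one column of $B$, and contributes to $c$ entries of that column of $C$. Theorem 1 charges it for all but $\mu$ of the $w$ entries. We therefore want to minimize $(w-\mu)_++c$ subject to $wc\ge g$.

**Lemma 3.** *For $\mu>0$ and $g\ge0$, define*
$$h_\mu(g)=\min_{\mu\le z\le\max(\mu,r)}\left(\frac gz+z-\mu\right).$$

*(a) If $w\ge0$, $0\le c\le r$, and $wc\ge g$, then $(w-\mu)_++c\ge h_\mu(g)$.*

*(b) $h_\mu(g)+h_\mu(g')\ge h_\mu(g+g')$.*

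*(c) We have*
$$h_\mu(g)=\begin{cases}g/\mu&\text{if }\mu\ge r,\\ 2\sqrt g-\mu&\text{if }\mu\le r\text{ and }\mu^2\le g\le r^2,\\ g/r+r-\mu&\text{if }\mu\le r\text{ and }g\ge r^2.\end{cases}$$

*Proof.* (a) If $c\ge\mu$, the choice $z=c$ gives $h_\mu(g)\le w+c-\mu$. If $c<\mu$, the choice $z=\mu$ gives
$$h_\mu(g)\le wc/\mu=c+(w-\mu)c/\mu\le c+(w-\mu)_+.$$

(b) As a minimum of affine functions, $h_\mu$ is concave. It vanishes at $0$, so it is subadditive.

(c) The minimizers are $z=\mu$, $z=\sqrt g$, and $z=r$, respectively. ∎

**Theorem 2.** *Consider a classical algorithm for $B=A\Omega$ and $C=\Omega^TB$ that divides each of the two multiplications equally among $P$ processors. Put $\beta=(n^2r/P)^{1/2}$ and $\gamma=(nr^2/P)^{1/2}$. Then $V/P$, and hence the bandwidth cost, is at least*
$$L=\begin{cases}
r^2\left(1-\dfrac1P\right)&\text{if }P\le n/r,\\[2mm]
\dfrac{nr}P\left(1-\dfrac1P\right)&\text{if }n/r<P\le r,\\[2mm]
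\dfrac{n(r-1)}P+r-\dfrac{r^2}P&\text{if }\max(r,n/r)<P\le n,\\[2mm]
r+2\gamma-1-\dfrac{nr+r^2}P&\text{if }n<P\le n^2/r,\\[2mm]
2\beta+2\gamma-1-\dfrac{n^2+nr+r^2}P&\text{if }n^2/r<P.
\end{cases}$$

We refer to these ranges as Cases 1–5.

*Proof.* Say that a processor *accesses* an entry of $A$, $B$, or $C$ if it uses the entry as a factor or computes one of its terms. Let $T_p$ be the number of entries accessed by processor $p$.

Fix an entry, and form a graph on the processors with one edge for each word carrying that entry or a partial sum of it. All processors accessing the entry lie in one component:

- for $A$, each is connected to the initial owner;
- for $C$, each is connected to the final owner;
- for $B$, each processor using the completed entry is connected to each processor computing one of its terms, and both kinds exist.

An entry accessed by $t$ processors thus accounts for at least $t-1$ words. Summing over entries,
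$$V\ge\sum_pT_p-(n^2+nr+r^2).\tag{4}$$

Let $F_p$ be the set of products of the first multiplication assigned to $p$. In column $k$ of the second multiplication, suppose $p$ performs $g_{pk}$ products, uses $w_{pk}$ entries of $B$, and contributes to $c_{pk}$ entries of $C$. Then
$$g_{pk}\le w_{pk}c_{pk},\qquad c_{pk}\le r,\qquad\sum_pg_{pk}=nr,\qquad\sum_kg_{pk}=mr^2.$$
Since $|F_p|=mnr$, inequality (1) and Lemma 3(a) give
$$T_p\ge m(n+r)+\sum_k\big[(w_{pk}-m)_++c_{pk}\big]\ge m(n+r)+\sum_kh_m(g_{pk}).$$
Substituting in (4),
$$V\ge\sum_{p,k}h_m(g_{pk})-r^2.\tag{5}$$

*Cases 1 and 2.* Applying Lemma 3(b) to the sum over $p$ gives $V\ge r\,h_m(nr)-r^2$. In Case 1 we have $m\ge r$, so $h_m(nr)=Pr$ and $V\ge(P-1)r^2$. In Case 2 we have $m<r$, so $h_m(nr)=n+r-m$ and $V\ge r(n-m)$.

*Case 3.* Here $1\le m<r$. Applying Lemma 3(b) to the sum over $k$ instead gives
$$V/P\ge h_m(mr^2)-r^2/P=mr+r-m-r^2/P.$$

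*Cases 4 and 5.* The workload $\gamma^2=nr^2/P$ is a positive integer smaller than $r^2$. Inequality (2) and Lemma 3 with $\mu=1$ give
$$T_p\ge\psi(\beta^2)+\sum_kh_1(g_{pk})\ge\psi(\beta^2)+2\gamma-1.$$
We have $\psi(\beta^2)=n^2/P+r$ in Case 4 and $\psi(\beta^2)=2\beta$ in Case 5. Substituting in (4) finishes the proof. ∎

Al Daas et al. [1] also ask about algorithms that balance only the total work. In Cases 1 and 2 this freedom does not change the leading term when $r\ll n$.

**Corollary 1.** *If each processor of a classical algorithm performs $(n^2r+nr^2)/P$ products in total, then*
$$V/P\ge(1-r/n)^2\,(1-1/P)\min(r^2,nr/P).$$

*Proof.* Assume $P\ge2$. The numbers $\mu_p=|F_p|/(nr)$ sum to $n$ and are at most $\mu=(n+r)/P$. Apply (1) to each processor and use $(w-\mu_p)_+\ge(w-\mu)_+$. This gives (5) with $h_\mu$ in place of $h_m$. Summing over $p$ as before,
$$V\ge r\,h_\mu(nr)-r^2=r(n-\mu)\min(1,r/\mu).$$
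Finally, $n-\mu\ge(1-r/n)(n-m)$ and $r/\mu\ge(1-r/n)\,r/m$. ∎

### 4.2 Optimal Parallel Algorithm

We follow the template of [1, Algorithm 2]. A $p_1\times p_2\times p_3$ grid partitions the indices $(i,j,k)$ of the first product. A $q_1\times q_2\times q_3$ grid partitions the indices $(i,l,k)$ of the second. Each processor occupies one position in each grid. We call this pairing of positions the *alignment*, and choose it so that entries of $B$ stay in place.

**Algorithm 1.** Each block of $A$ starts evenly divided among the $p_3$ processors that use it. Every processor executes the following steps.

1. All-Gather its block of $A$ along the third dimension of the first grid.
2. Generate the required block of $\Omega$ and multiply locally.
3. Reduce-Scatter the result along the second dimension of the first grid.
4. Redistribute $B$ so that each block in the second grid is evenly divided among the $q_2$ processors that use it. Send only entries whose owner changes.
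5. All-Gather its block of $B$ along the second dimension of the second grid.
6. Generate the required block of $\Omega^T$ and multiply locally.
7. Reduce-Scatter the result along the first dimension of the second grid.

#### 4.2.1 Cost Analysis

Both multiplications are load balanced. Before and after Step 4, each processor owns $e=nr/P$ entries of $B$. Form a bipartite multigraph on the positions of the two grids, with one edge for each entry of $B$, joining its old and new owners. This graph is $e$-regular.

Suppose the alignment keeps at least $\kappa$ entries in place on every processor. Deleting $\kappa$ such edges per processor leaves an $(e-\kappa)$-regular graph. By Lemma 1, Step 4 can be done in $e-\kappa$ rounds, in each of which a processor sends and receives at most one word. Adding the costs of the four collectives, the bandwidth cost is at most
$$\frac{n^2}{p_1p_2}+\frac{nr}{p_1p_3}+\frac{nr}{q_1q_3}+\frac{r^2}{q_2q_3}-\kappa-\frac{n^2+nr+r^2}P.\tag{6}$$

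### 4.3 Optimal Processor Grid Selection

We use the following parameters.

| Case | $(p_1,p_2,p_3)$ | $(q_1,q_2,q_3)$ | $\kappa$ |
|---|---|---|---|
| 1 | $(P,1,1)$ | $(P,1,1)$ | $nr/P$ |
| 2 | $(P,1,1)$ | $(1,1,P)$ | $nr/P^2$ |
| 3 | $(P,1,1)$ | $(P/r,1,r)$ | $n/P$ |
| 4 | $(n,P/n,1)$ | $(n/\gamma,r/\gamma,r)$ | $1$ |
| 5 | $(n,n/\beta,r/\beta)$ | $(n/\gamma,r/\gamma,r)$ | $1$ |

**Theorem 3.** *Assume, as in [1], that the grid dimensions are integers dividing the corresponding matrix dimensions, and that every block divides evenly among the processors sharing it. Then Algorithm 1 with these parameters has bandwidth cost exactly $L$.*

*Proof.* We exhibit an alignment that achieves each $\kappa$.

*Cases 1 and 2.* Pair the positions in their natural order. In Case 1 nothing moves. In Case 2 each processor keeps an $(n/P)\times(r/P)$ block.

*Case 3.* Each row block of the second grid consists of $r$ row blocks of the first. Assign position $(g,1,k)$ to the processor holding the $k$th small block inside the $g$th large block. It keeps its $n/P$ entries of column $k$.

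*Cases 4 and 5.* Use any perfect matching of the multigraph in §4.2.1. One exists by Lemma 1, and it keeps at least one entry per processor.

In each case, substituting the parameters in (6) gives $L$. Theorem 2 gives the reverse inequality. ∎

Cases 1 and 2 are the No-Redist and Redist algorithms of [1]. Thus $P=n/r$ is the exact crossover between them, and for $P\le r$ no hybrid improves on the better of the two.

Even division of $C$ requires $P\le r^2$. If the grids divide the matrix dimensions but blocks cannot be shared evenly, the collectives have the same volume as before and Step 4 moves at most $nr$ words. We then still obtain $V/P=L$ in Cases 1–3 and $V/P\le L+1$ in Cases 4–5.

## 5 Lower Bounds for Unrestricted Algorithms

An unrestricted algorithm has no prescribed products to balance, so we balance the input instead. Ranks take the place of projections, through the following form of Abelson's argument [9].

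**Lemma 4.** *Let $G$ be a set of processors. Let $\mathcal X$ be a linear space of input perturbations that leave the initial data outside $G$ unchanged. Let $\Lambda$ map $X\in\mathcal X$ to the entries of $X\Omega$ and $\Omega^TX\Omega$ whose owners are outside $G$. Then at least $\operatorname{rank}\Lambda$ words are sent from $G$ to its complement.*

*Proof.* Choose a subspace $\mathcal X'\subseteq\mathcal X$ of dimension $\operatorname{rank}\Lambda$ on which $\Lambda$ is injective. Fix $A_0$ in the open set of §3.1, and run the algorithm on $A_0+X$ for small $X\in\mathcal X'$.

The initial data outside $G$ is fixed. By induction along the sequence of messages, the words leaving $G$ determine every word received outside $G$, and hence every output there. They therefore determine $\Lambda X$, and so $X$. These words form a continuous injective function of $X$, and Lemma 2 applies. ∎

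### 5.1 General Inputs

**Theorem 4.** *Let $n\ge2r$ and let $\Omega$ be generic. Suppose the entries of a general $n\times n$ matrix $A$ are partitioned in any way among $P$ processors, with $n^2/P$ entries each. Every unrestricted algorithm computing $B$ and $C$, with any output distribution, has*
$$V\ge(P-1)D,\qquad D=\begin{cases}\min(r^2,\,nr/P)&\text{if }P\le n,\\ \min(r,\,n^2/P)&\text{if }P>n.\end{cases}$$
*If $P\mid n$ or $n\mid P$, equality holds for some partition and algorithm.*

*Proof.* For processor $p$, let

- $s_{pi}$ be the number of entries in row $i$ of $A$ that it starts with;
- $b_{pi}$ be the number of entries in row $i$ of $B$ that it owns at the end;
- $t_{pk}$ be the number of entries in column $k$ of $C$ that it does *not* own at the end.

These satisfy
$$\sum_ps_{pi}=n,\qquad\sum_is_{pi}=mn,\qquad\sum_pb_{pi}=r,\qquad\sum_{p,k}t_{pk}=(P-1)r^2.$$
Apply Lemma 4 with $G=\{p\}$ and all perturbations supported on the entries of $p$. Call the resulting map $\Lambda_p$, and its two components $\Lambda_p^B$ and $\Lambda_p^C$. Then $V\ge\sum_p\operatorname{rank}\Lambda_p$.

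*Case $P\le n$.* The map $\Lambda_p^B$ acts on each row through a submatrix of $\Omega$, so
$$\operatorname{rank}\Lambda_p^B=\sum_i\min(s_{pi},r-b_{pi}).\tag{7}$$

Call row $i$ *heavy* for $p$ if $s_{pi}>n-r$. Because $n\ge2r$, a row is heavy for at most one processor, and that processor has $s_{pi}>r$. Let $O_{pk}$ be the set of rows $i$ that are heavy for $p$ and for which $p$ owns $B(i,k)$.

By varying the entries of $p$ in a heavy row, we can make that row of $X\Omega$ any vector in $\mathbb R^r$. So every matrix supported on $\{(i,k):i\in O_{pk}\}$ equals $X\Omega$ for some $X\in\ker\Lambda_p^B$. On column $k$ of such a matrix, $\Lambda_p^C$ acts through a $t_{pk}\times|O_{pk}|$ submatrix of $\Omega^T$. The rank of $\Lambda_p$ is the rank of $\Lambda_p^B$ plus the rank of $\Lambda_p^C$ on $\ker\Lambda_p^B$. Therefore
$$V\ge\sum_iR_i+\sum_{p,k}\min(|O_{pk}|,t_{pk}),\qquad R_i=\sum_p\min(s_{pi},r-b_{pi}).\tag{8}$$

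Suppose row $i$ is heavy for no processor. If two terms of $R_i$ equal their second arguments, those two sum to at least $2r-r=r$. Otherwise there is a $p$ such that all other terms equal their first arguments, and these sum to $n-s_{pi}\ge r$. Either way $R_i\ge r$.

Now suppose row $i$ is heavy for $p$. The term for $p$ is $r-b_{pi}$. For $q\ne p$ we have $r-b_{qi}\ge b_{pi}$, so the other terms sum to at least
$$\sum_{q\ne p}\min(s_{qi},b_{pi})\ge\min(n-s_{pi},b_{pi})\ge b_{pi}\left(1-\frac{s_{pi}}n\right).$$
Thus $R_i\ge r-b_{pi}s_{pi}/n$.

Put $y_{pk}=\sum_{i\in O_{pk}}s_{pi}/n$. The two row estimates give $\sum_iR_i\ge nr-\sum_{p,k}y_{pk}$. Since $y_{pk}\le|O_{pk}|$ and $y_{pk}\le m$,
$$y_{pk}-\min(|O_{pk}|,t_{pk})\le(y_{pk}-t_{pk})_+\le(m-t_{pk})_+.$$
Substituting in (8), and using $nr=\sum_{p,k}m$ and $t_{pk}\le r$, we obtain
$$V\ge\sum_{p,k}\min(m,t_{pk})\ge\frac{\min(m,r)}r\sum_{p,k}t_{pk}=(P-1)\,r\min(m,r).$$

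*Case $P>n$.* Fix $p$ and perturb only $D\le r$ of its entries. Let $\eta_k$ be the number of rows containing at least $k$ of the chosen entries. Then $r\ge\eta_1\ge\dots\ge\eta_r$ and $\sum_k\eta_k=D$. Number the columns of $B$ and $C$ so that $t_{p1}\ge\dots\ge t_{pr}$.

Let $\mathcal N_k$ be the space of these perturbations $X$ for which $\Lambda_p^CX=0$ and the first $k-1$ columns of $X\Omega$ vanish. By genericity, if $X\in\mathcal N_k$ then every row of $X$ with fewer than $k$ chosen entries is zero. In particular $\mathcal N_{r+1}=0$.

For $X\in\mathcal N_k$, column $k$ of $X\Omega$ is supported on a fixed set of $\eta_k$ rows and is annihilated by a $t_{pk}\times\eta_k$ submatrix of $\Omega^T$. Hence $\dim\mathcal N_k-\dim\mathcal N_{k+1}\le\eta_k-\min(\eta_k,t_{pk})$. It follows that
$$\operatorname{rank}\Lambda_p\ge D-\dim\mathcal N_1\ge\sum_k\min(\eta_k,t_{pk})\ge\frac1r\sum_k\eta_kt_{pk}\ge\frac D{r^2}\sum_kt_{pk}.$$
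The last step is Chebyshev's sum inequality for two nonincreasing sequences. Summing over $p$ gives $V\ge(P-1)D$.

*Equality.* Designate one processor as the root, and let it own $C$. If $P\mid n$, distribute $A$ and $B$ by rows. Every other processor sends the root either its rows of $B$ or its contribution to $C$, whichever is smaller. If $n\mid P$, give each processor a segment of one row of $A$, and let the root own $B$ as well. Every other processor sends either its segment or its contribution to that row of $B$, whichever is smaller. In both cases $P-1$ processors send $D$ words each. ∎

Algorithm 1 starts from a balanced input, so we can compare its cost $L$ with the bandwidth bound $L'=(1-1/P)D$ of Theorem 4.

- In Cases 1 and 2, $L=L'$.
- In Case 3, $P>r$ gives $m(r-1)\le mr(1-1/P)$. Also $r-r^2/P\le r(1-1/P)$. Hence $L\le(1+P/n)L'$.
- In Case 4, $L=r(1+2\sqrt m-m)-1-r^2/P$ and $1+r^2/P\ge2r/P$. Hence $L\le(1+2\sqrt m-m)L'$.

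So under the hypotheses of Theorems 3 and 4, Algorithm 1 is exactly optimal among unrestricted algorithms for $P\le\max(r,n/r)$. For all $P\le n^2/r$ it is optimal within a factor of $2$, and this factor tends to $1$ as $P/n$ tends to $0$ or $\infty$.

*Remark.* Equation (7) also applies to $B=A\Omega$ alone, with $A$ of size $n_1\times n_2$. If each processor starts with $n_1n_2/P\ge r$ entries, then processor $p$ sends at least $r-\sum_ib_{pi}$ words. Thus $V/P\ge r-n_1r/P$, and the bound in the second case of [1, Theorem 2] also holds for unrestricted algorithms with balanced inputs.

### 5.2 Symmetric Inputs

Symmetry does reduce communication. For instance, No-Redist needs to reduce only one triangle of $C$. In addition, when both triangles of $A$ are stored, each *value* $A(i,j)=A(j,i)$ may be known to two processors. The next theorem allows both savings.

**Theorem 5.** *Let $\Omega$ be generic and put $Q=\min(P,n/r)$. Suppose each value of a symmetric matrix $A$ is initially known to at most two processors, and each processor knows at most $n^2/P$ values. Every unrestricted algorithm computing $B$ and one triangle of $C$ has*
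$$V\ge\frac{(Q-40)\,r^2}{96}.$$

*Proof.* We may assume $Q>40$, and in particular $n\ge3r$. We may also assume $V<nr/16$, since otherwise $V\ge Qr^2/16$.

*Most rows are almost entirely known to one processor.* Let $d_{pi}$ be the number of values in row $i$ that $p$ does not know, and let $b_{pi}$ be as before. Put $\delta_i=\min_pd_{pi}$, and choose a minimizing processor as the *home* of row $i$.

Apply Lemma 4 with $G$ the complement of $\{p\}$. Processor $p$ receives at least as many words as the rank of the map from its unknown values to its entries of $B$. The value $A(i,j)$ affects only rows $i$ and $j$ of $B$. If we group values by $\min(i,j)$ and outputs by row, the map is therefore block triangular. Its $i$th diagonal block is a transposed submatrix of $\Omega$ of rank $\min(b_{pi},d_{pi}^+)$, where $d_{pi}^+$ counts the unknown values $A(i,j)$ with $j\ge i$. So the rank is at least $\sum_i\min(b_{pi},d_{pi}^+)$.

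Grouping by $\max(i,j)$ gives the same bound with $d_{pi}^-$, which counts the unknown values with $j\le i$. Since $d_{pi}^++d_{pi}^-\ge\delta_i$, averaging the two bounds shows that $p$ receives at least $\frac12\sum_i\min(b_{pi},\delta_i)$ words. Summing over $p$ and using $\sum_pb_{pi}=r$,
$$\sum_i\min(r,\delta_i)\le2V.\tag{9}$$
Call row $i$ *good* if $\delta_i<r$. By (9), more than $7n/8$ rows are good.

*Grouping the processors.* A processor that is home to $t$ good rows knows at least $t(n-r)/2\ge tn/3$ values, so $t\le3m$. Let $\rho=\lceil r/2\rceil$. Form disjoint groups of processors greedily, closing a group as soon as it is home to at least $\rho$ good rows.

Each closed group, and also the leftover set, is home to fewer than $r/2+3m\le7n/(2Q)$ good rows. If there are $K$ closed groups, then $K+1>Q/4$. We can therefore form $N=\lfloor K/2\rfloor\ge Q/8-1$ disjoint pairs of groups.

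*Each pair must send many words.* Let $G$ be the union of one pair. Choose a set $I$ of $\rho$ good rows with homes in the first group, and a set $J$ of $\rho$ good rows with homes in the second. At least $\rho^2-\sum_{i\in I\cup J}\delta_i$ of the values $A(i,j)$ with $i\in I$ and $j\in J$ are known to the homes of both $i$ and $j$. These two homes are distinct, so no processor outside $G$ knows such a value.

Perturb these values, with $X(I,J)=Z$ and $X(J,I)=Z^T$. Writing $\Omega_I$ for the rows of $\Omega$ indexed by $I$, we have
$$\Omega^TX\Omega=Y+Y^T,\qquad Y=\Omega_I^TZ\,\Omega_J.$$
This map of $Z$ is injective. Indeed, if $Y+Y^T=0$, the column space of $Y$ lies in the row spaces of both $\Omega_I$ and $\Omega_J$. By genericity their intersection has dimension $2\rho-r\le1$. A skew-symmetric matrix has even rank, so $Y=0$. Since $\Omega_I$ and $\Omega_J$ have full row rank, $Z=0$.

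If $G$ owns $c_G$ entries of $C$, discarding those outputs lowers the rank by at most $c_G$. By Lemma 4, the processors in $G$ send at least $\rho^2-\sum_{i\in I\cup J}\delta_i-c_G$ words. Summing over the $N$ disjoint pairs and using (9),
$$V\ge N\rho^2-2V-r^2.$$
Therefore $3V\ge(Q/8-1)r^2/4-r^2=(Q-40)r^2/32$. ∎

For $80\le P\le n$ and $n\ge80r$, Theorem 5 gives a bandwidth cost of at least $\min(r^2,nr/P)/192$, while $L\le2\min(r^2,nr/P)$. Positive definite matrices form an open set of symmetric inputs, so the bound also applies to algorithms designed only for them.

## 6 Conclusion

We have determined the bandwidth cost of the load-balanced classical Nyström computation in all five ranges of $P$, with exact equality when the dimensions divide evenly. The main cost missing from the earlier bound comes from the incompatible distributions of $B$ that the two products prefer. Our rank bounds show that this cost persists under arbitrary arithmetic and coding and, in the range of §5.2, up to a constant factor under symmetry.

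Several questions remain. For unrestricted algorithms we know the minimum volume, but not the exact bandwidth constant when $P$ is comparable to $n$, nor the order of the bandwidth cost when $P\gg n^2/r$. The constants in Theorem 5 are not optimized. Finally, §5 requires a generic $\Omega$, so it does not cover random sign matrices or sparse sketches.

## References

[1] H. Al Daas, G. Ballard, L. Grigori, M. T. Hussain, S. Kumar, M. M. Rahman, and K. Rouse. Communication lower bounds and algorithms for sketching with random dense matrices. *SPAA*, 2026. arXiv:2603.20966.

[2] J. W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. *STOC*, 1981.

[3] D. Irony, S. Toledo, and A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. *J. Parallel Distrib. Comput.* 64(9), 2004.

[4] H. Al Daas, G. Ballard, L. Grigori, S. Kumar, and K. Rouse. Tight memory-independent parallel matrix multiplication communication lower bounds. *SPAA*, 2022.

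[5] H. Al Daas, G. Ballard, L. Grigori, S. Kumar, and K. Rouse. Communication lower bounds and optimal algorithms for multiple tensor-times-matrix computation. arXiv:2207.10437.

[6] H. Al Daas et al. Communication lower bounds and optimal algorithms for symmetric matrix computations. *ACM Trans. Parallel Comput.*, 2025. doi:10.1145/3727344.

[7] Ü. V. Çatalyürek and C. Aykanat. Hypergraph-partitioning-based decomposition for parallel sparse-matrix vector multiplication. *IEEE Trans. Parallel Distrib. Syst.* 10(7), 1999.

[8] C. Gupta, J. Suomela, and H. Vahidi. Sparse matrix multiplication exponent 1.5 in the low-bandwidth model. arXiv:2611.15201.

[9] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM* 27(2), 1980.

[10] M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye, and M. Mahajan. Tight lower bounds for algebraic communication and applications. arXiv:2609.17082.

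[11] G. Bilardi and L. De Stefani. The I/O complexity of Strassen's matrix multiplication with recomputation. *WADS*, 2017.

[12] C. Ju, Y. Zhang, and E. Solomonik. Communication lower bounds for nested bilinear algorithms via rank expansion of Kronecker products. arXiv:2107.09834.

[13] E. Chan, M. Heimlich, A. Purkayastha, and R. van de Geijn. Collective communication: Theory, practice, and experience. *Concurrency Comput. Pract. Exper.* 19(13), 2007.

[14] D. Kőnig. Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Math. Ann.* 77, 1916.

[15] L. E. J. Brouwer. Beweis der Invarianz des $n$-dimensionalen Gebiets. *Math. Ann.* 71, 1912.
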